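# Bounded Random Features for Operator-Valued Kernels without Bochner's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features are unbiased and uniformly bounded, but their construction needs an abelian group. We give a sufficient condition for an arbitrary operator-valued kernel with bounded diagonal trace to have random features that are exactly unbiased, bounded on the whole input space, and sub-Gaussian. It is Dudley's entropy condition, with the packing number replaced by a packing number *per dimension* of the reproducing kernel Hilbert space. It does not involve the output dimension and can hold on non-compact spaces.

Among kernels of finite trace, the condition covers every Hölder, square-integrable, shift-invariant kernel on every Lie group. On connected semisimple groups with finite centre, any integrability exponent below 4 suffices. For scalar kernels on countable sets, with diagonal at most one and squared rows summing to at most $M$, the optimal worst-case bound on the features is $\sqrt{2\log M}+O(1)$, whatever the size of the set. Some hypothesis is needed, since a continuous shift-invariant kernel on a compact group can fail to have bounded features. These are existence results and do not provide a fast way to evaluate the features.

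**Keywords:** Random Features, Operator-Valued Kernel, Non-Abelian Group, Chaining

## 1. Introduction

This paper asks which kernels can be written as

$$K(x,z)=\mathbf E\big[\varphi(x)\varphi(z)^*\big]$$

for a random function $\varphi$ that is bounded uniformly in the input and in the draw.

Rahimi and Recht (2007) obtained such a representation from Bochner's theorem. Brault and d'Alché-Buc, extending Brault et al. (2016), carried the construction to operator-valued kernels on locally compact abelian groups. Their guarantee for infinite-dimensional outputs needs bounded features. Boundedness is also a standing assumption in the generalization bounds of Rudi and Rosasco (2017) and Lanthaler and Nelsen (2023).

Without commutativity, the characters that provided the bound no longer suffice. Plane waves on hyperbolic space grow exponentially. A Gaussian process with covariance $K$ is always an unbiased feature, but its supremum grows with the size of the domain and is usually infinite on a non-compact one.

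We show that this dependence on the size of the domain can be removed. In the bound for Gaussian features, the volume of the domain may be replaced by the volume over which the kernel is correlated. To achieve this, we condition a Gaussian vector to satisfy all the required bounds at once. The conditioning event can have arbitrarily small probability. Nevertheless it changes the covariance only slightly in every direction, and the change can be repaired exactly.

### 1.1 Outline and contributions

Section 2 fixes the setting and reviews earlier constructions. Section 3 states the main result, Theorem 3, describes the construction, and applies it to groups and symmetric spaces. Section 4 finds the optimal worst-case bound for scalar kernels on countable sets, up to an additive constant, and gives kernels with no bounded features.

Section 5 shows that ridge regression with these features satisfies a risk bound of the same form as for the exact kernel, using a number of parameters proportional to the effective dimension. Appendix A states the results we quote, and Appendix B contains the proofs.

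## 2. Background

All Hilbert spaces are real. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\preceq$ for the Loewner order. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Operator-valued kernels

Let $\mathcal X$ be a measurable space, $\mathcal Y$ a separable Hilbert space, and $K:\mathcal X\times\mathcal X\to\mathcal L(\mathcal Y)$ a positive-definite kernel. Throughout, we assume that its reproducing kernel Hilbert space $\mathcal H_K$ is separable and consists of measurable functions, and that

$$\operatorname{Tr}K(x,x)\le1\qquad\text{for all }x. \tag{1}$$

Let $T_x:\mathcal H_K\to\mathcal Y$ be evaluation at $x$. Then $K(x,z)=T_xT_z^*$ and $\|T_x\|_{\rm HS}\le1$. The kernel induces the pseudo-metric

$$d_K(x,z)=\|T_x-T_z\|_{\rm HS}.$$

A set is *$\epsilon$-separated* if its distinct points are at $d_K$-distance at least $\epsilon$. Scalar kernels are denoted by $k$.

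Groups are locally compact and second countable, with identity $e$ and a left Haar measure. A kernel is *shift-invariant* if $K(x,z)=K_e(x^{-1}z)$. We then assume that $\operatorname{Tr}K_e$ is continuous, and we have $d_K(e,x)^2=2\operatorname{Tr}[K_e(e)-K_e(x)]$. On a Lie group, we call $K$ *Hölder* if $\operatorname{Tr}K_e$ is Hölder continuous at $e$ with some positive exponent.

### 2.2 Random feature maps

**Definition 1 (Random feature).** A *random feature* of $K$ is a jointly measurable $\mathcal Y$-valued process $(\varphi(x))_{x\in\mathcal X}$ such that

$$\mathbf E\langle y,\varphi(x)\rangle\langle\varphi(z),y'\rangle=\langle y,K(x,z)y'\rangle\qquad\text{for all }x,z,y,y'.$$

It is *bounded by $b$* if $\|\varphi(x)\|\le b$ for every $x$ and every draw. The infimum of the possible bounds is denoted by $b(K)$. The feature is *sub-Gaussian* if $\mathbf Ee^Z\le\exp(\mathbf EZ^2)$ for every finite sum $Z=\sum_i\langle\varphi(x_i),y_i\rangle$.

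A feature bounded by $b$ forces $\operatorname{Tr}K(x,x)\le b^2$, so (1) is only a normalization. For shift-invariant kernels on abelian groups, Bochner's theorem and a random phase give $b(K)\le\sqrt2$.

### 2.3 Earlier constructions

Let $g$ be a Gaussian process with covariance $K$. Reweighting its law by $\sup_x\|g(x)\|^2$ and rescaling gives $b(K)^2\le\mathbf E\sup_x\|g(x)\|^2$. The chaining bound of Dudley (1967) then yields

$$b(K)\le C\int_0^1\sqrt{\log(2+\mathcal N(\epsilon))}\,d\epsilon, \tag{2}$$

where $\mathcal N(\epsilon)$ is the largest size of an $\epsilon$-separated set. On $N$ points this is $O(\sqrt{\log N})$, a bound familiar from quadratic programming (Charikar and Wirth, 2004). Kashin and Szarek (2003) showed that no bound independent of $N$ holds for all kernels. The lower bound of Alon et al. (2006) shows that the order $\sqrt{\log N}$ is needed.

The closest result to ours is due to Ball and Prodromou (2009). They proved that every central section of $[-1,1]^N$ carries a probability measure whose second moment dominates the identity of the subspace. Applied to the positive spectral subspace of a separating matrix, this implies that $b(k)^2$ is at most the operator norm of the Gram matrix. Theorem 10 replaces this linear dependence by a logarithmic one, in a smaller parameter.

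Features on non-compact symmetric spaces were built from horospherical plane waves by Yu and De Sa (2023) and Azangulov et al. (2024). These features are unbiased but unbounded. Recent learning theory for operator-valued features (Nguyen and Mücke, 2026) takes the feature representation as given.

## 3. Main contribution: bounded features for general kernels

### 3.1 Theoretical study

Let $E\subset\mathcal H_K$ be a subspace with orthonormal basis $f_1,\dots,f_r$ and orthogonal projection $P_E$. Put

$$\ell_E(x)=\Big(\sum_{i=1}^r\|f_i(x)\|^2\Big)^{1/2}=\|T_xP_E\|_{\rm HS}.$$

**Definition 2 (Packing number per dimension).** Let $\mathcal P_K(\epsilon)$ be the supremum of $|S|/\dim E$ over all nonzero finite-dimensional subspaces $E\subset\mathcal H_K$ and all finite $\epsilon$-separated sets $S$ on which $\ell_E\ge\epsilon$.

The function $\mathcal P_K$ is non-increasing, and $\mathcal P_K\le\mathcal N$. The gap can be infinite. For the identity kernel on an infinite countable set and $\epsilon\le1$, we have $\mathcal N(\epsilon)=\infty$ but $\mathcal P_K(\epsilon)\le\epsilon^{-2}$.

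**Theorem 3 (Existence of bounded features).** *Let $K$ satisfy the assumptions of Section 2.1, and suppose that*

$$J(K):=\int_0^1\sqrt{\log(2+\mathcal P_K(\epsilon))}\,d\epsilon<\infty.$$

*Then $K$ has a sub-Gaussian random feature bounded by $C\,J(K)$.*

The same bound holds for every kernel $K'$ such that $K-K'$ is positive definite. Indeed, $\mathcal H_{K'}$ is then contractively included in $\mathcal H_K$. Both the metric and the functions $\ell_E$ decrease, so $\mathcal P_{K'}\le\mathcal P_K$.

### 3.2 Building the features

The proof rests on two finite-dimensional statements. Call a random vector $\xi$ in a Euclidean space $H$ *admissible* if

$$\mathbf E\xi\xi^*=I\qquad\text{and}\qquad\mathbf Ee^{\langle\theta,\xi\rangle}\le e^{\|\theta\|^2}\quad\text{for all }\theta\in H.$$

**Proposition 4 (A union bound in the Loewner order).** *Let $A_i:H\to\mathcal Y$ be finitely many linear maps. Let $h_i\ge\|A_i\|_{\rm HS}$, $\sigma_i\ge\|A_i\|$, $\sigma_i>0$, $t_i\ge2$ and $0<\eta\le1/4$. Suppose that*

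$$16\sum_ie^{-t_i^2/2}\,\frac{A_i^*A_i}{\sigma_i^2}\preceq\eta I. \tag{3}$$

*Then there is an admissible $\xi$ such that, almost surely,*

$$\|A_i\xi\|\le\frac{h_i+\sigma_i(t_i+1)}{1-\sqrt\eta}\qquad\text{for all }i.$$

The ordinary union bound would require $\sum_ie^{-t_i^2/2}<1$. When $A_i$ has rank one and $\sigma_i=\|A_i\|$, this sum is the trace of the sum in (3). Proposition 4 needs only its operator norm.

The vector $\xi$ is produced by Algorithm 1, which uses the cutoff

$$w(s)=\begin{cases}1,&s\le0,\\(1-s^3)^3,&0\le s\le1,\\0,&s\ge1.\end{cases}$$

> **Algorithm 1: Construction of an admissible vector.**
>
> **Input:** the data of Proposition 4.
>
> 1. Set $R_0=I$.
> 2. For $r=0,1,2,\dots$, let $p_r$ be the probability density proportional to
> $$e^{-\|u\|^2/2}\prod_iw\Big(\frac{\eta^{-r/2}\|A_iR_r^{1/2}u\|-h_i}{\sigma_i}-t_i\Big).$$
> Let $\Sigma_r$ be its covariance, and set $R_{r+1}=R_r^{1/2}(I-\Sigma_r)R_r^{1/2}$.
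> 3. Draw independent vectors $u_r\sim p_r$.
>
> **Return** $\xi=\sum_rR_r^{1/2}u_r$.

The second statement turns the counting in Definition 2 into an operator inequality. Its hypothesis is a robust form of the Rado–Horn condition (Horn, 1955).

**Lemma 5 (From counting to operator bounds).** *Let $T_s:H\to\mathcal Y$, $s\in S$, be finitely many maps with $\|T_s\|_{\rm HS}\le1$, and let $\epsilon>0$. Suppose that every subspace $E\subset H$ satisfies*

$$\#\{s:\|T_sP_E\|_{\rm HS}\ge\epsilon\}\le M\dim E.$$

*Then there are maps $W_s:H\to\mathcal Y$ with $\|W_s-T_s\|_{\rm HS}\le\epsilon$ and $\sum_sW_s^*W_s\preceq MI$.*

Theorem 3 follows by applying Lemma 5 at every scale, and then Proposition 4 to all the links between consecutive scales.

### 3.3 Sufficient conditions of existence

Fix a $\sigma$-finite measure $\nu$ on $\mathcal X$. Define the *correlation volume* $M(K)$ and the least volume of a ball by

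$$M(K)=\sup_{0<\nu(U)<\infty}\frac1{\nu(U)}\iint_{U\times U}\|K(x,z)\|_{\rm HS}^2\,d\nu(x)\,d\nu(z),$$

$$v(\epsilon)=\inf_x\nu\{z:d_K(x,z)<\epsilon\}.$$

We always have

$$M(K)\le\sup_x\int\|K(x,z)\|_{\rm HS}^2\,d\nu(z)\le\nu(\mathcal X). \tag{4}$$

**Proposition 6 (Correlation volume replaces total volume).** *Assume that $M(K)<\infty$. Every finite-dimensional $E\subset\mathcal H_K$ and every $\epsilon>0$ satisfy*

$$\nu\{\ell_E\ge\epsilon\}\le M(K)\,\epsilon^{-4}\dim E. \tag{5}$$

*If moreover $v(\epsilon)>0$ for all $\epsilon>0$, then*

$$J(K)\le C\int_0^1\sqrt{\log\Big(2+\frac{M(K)}{v(\epsilon)}\Big)}\,d\epsilon. \tag{6}$$

The volumetric form of the Gaussian bound (2) is the right side of (6) with $\nu(\mathcal X)$ in place of $M(K)$.

### 3.4 Application to groups and symmetric spaces

**Corollary 7 (Shift-invariant kernels).** *A shift-invariant kernel satisfying (1) on a group $G$ has a bounded sub-Gaussian random feature in each of the following cases.*

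1. *$\|K_e\|_{\rm HS}\in L^2(G)$ and $\int_0^1\sqrt{\log(2+1/v(\epsilon))}\,d\epsilon<\infty$. The integral condition holds if $G$ is discrete, or if $G$ is a Lie group and $K$ is Hölder.*
2. *$G$ is a connected semisimple Lie group with finite centre, $K$ is Hölder, and $\|K_e\|_{\rm HS}\in L^q(G)$ for some $2\le q<4$.*

The second case uses the fact that $M(K)$ can be finite even when the integral in (4) is infinite.

**Example (Gradient fields).** Let $k$ be a smooth shift-invariant kernel on a Lie group, and let $X_1,\dots,X_d$ be a left-invariant frame. Set $K_{ab}(x,z)=X_a^{(x)}X_b^{(z)}k(x,z)$ and normalize it to satisfy (1). This kernel is smooth and shift-invariant, and on $\mathbb R^d$ it is the curl-free kernel. By Corollary 7, it has bounded features whenever $K_e$ is square-integrable.

Now let $\mathcal X$ be a Riemannian symmetric space of non-compact type. Examples are hyperbolic space and the positive-definite matrices of determinant one. Let $\psi_\omega$ be its spherical functions with real spectral parameter $\omega$, viewed as kernels.

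**Corollary 8 (Symmetric spaces).** *Let $\mu$ be any probability measure on the real spectral parameters, and let $k=\int\operatorname{Re}\psi_\omega\,d\mu(\omega)$. Then*

$$b(k)^2\le C_{\mathcal X}\int\log(2+\|\omega\|)\,d\mu(\omega),$$

*where $C_{\mathcal X}$ depends only on the space.*

Thus a logarithmic moment suffices. As in the Euclidean case, the spectral measure may be singular or atomic.

## 4. Main contribution: the optimal bound

We first record the obstruction behind all our lower bounds.

**Lemma 9.** *Let $k(x,z)=\langle v_x,v_z\rangle$ on a finite set, with $v_x\in\mathbb R^n$. Suppose that, for some $r>0$, we have $\max_x|\langle v_x,u\rangle|\ge r\|u\|$ for all $u\in\mathbb R^n$. Then $b(k)\ge r\sqrt n$.*

### 4.1 Countable input spaces

Here $\nu$ is the counting measure.

**Theorem 10 (Sharp dependence on the correlation volume).** *Let $M\ge3$.*

1. *Let $\mathcal X$ be countable, and let $K$ satisfy (1), $M(K)\le M$ and $\sup_x\|K(x,x)\|\le\sigma^2$, with $0<\sigma\le1$. Then $K$ has a sub-Gaussian random feature bounded by*
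$$1+\sigma\sqrt{2\log M}+C\sigma\sqrt{\log(2/\sigma)}.$$
2. *There is a scalar kernel on a finite set with $k(x,x)\le1$, $\sup_x\sum_zk(x,z)^2\le M$ and $b(k)\ge\sqrt{2\log M}-C$.*
3. *There is a scalar kernel on a countable set with $k(x,x)\le1$, $\sup_x\sum_z|k(x,z)|^q<\infty$ for every $q>2$, and $b(k)=\infty$.*

Items 1 and 2 identify the worst case for scalar kernels as $\sqrt{2\log M}+O(1)$. Item 3 shows that the square in the correlation volume cannot be replaced by a higher power.

For a shift-invariant kernel of unit trace, one can take $\sigma^{-2}=\operatorname{Tr}K_e(e)/\|K_e(e)\|$, the intrinsic dimension of $K_e(e)$. When this dimension is much larger than $\log M$, item 1 approaches the trivial lower bound $b(K)\ge1$.

### 4.2 Obstructions on non-abelian groups

**Proposition 11 (Shift invariance is not enough).**

1. *For arbitrarily large $M$, there is a shift-invariant scalar kernel on a finite group with $k_e(e)=1$, $M(k)\le M$ for the counting measure, and*
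$$b(k)\ge c\,\frac{\sqrt{\log M}}{\log\log M}.$$
2. *There is a continuous shift-invariant scalar kernel on a compact group with $b(k)=\infty$. Its restriction to a countable subgroup also has no bounded feature.*

Hence neither hypothesis in the first case of Corollary 7 can simply be dropped, although both are unnecessary on abelian groups.

## 5. Learning with bounded features

Let $\varphi_1,\dots,\varphi_D$ be independent copies of a sub-Gaussian feature of $K$ bounded by $b$. For $\theta\in\mathbb R^D$, set

$$\Phi(x)\theta=D^{-1/2}\sum_{j=1}^D\theta_j\varphi_j(x).$$

This model has $D$ real parameters, whatever the dimension of $\mathcal Y$.

Let $(x_i,y_i)_{i\le N}$ be an i.i.d. sample, independent of the features, with $x_i\sim\rho$ and $\mathbf E\|y_i\|^2<\infty$. Write $f^*(x)=\mathbf E[y\mid x]$, and assume that the conditional covariance of $y$ is at most $\varsigma^2I$. Let $L$ be the integral operator of $K$ on $L^2(\rho;\mathcal Y)$. For $\lambda>0$, define

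$$d_\lambda=\operatorname{Tr}L(L+\lambda)^{-1},\qquad\mathcal A(\lambda)=\inf_{f\in\mathcal H_K}\big\{\|f-f^*\|_{L^2(\rho)}^2+\lambda\|f\|_K^2\big\}.$$

Let $\hat\theta$ minimize $N^{-1}\sum_i\|y_i-\Phi(x_i)\theta\|^2+\lambda\|\theta\|^2$.

**Corollary 12 (Ridge regression).** *Let $t\ge1$ and $D\ge C(d_\lambda+t)$. With probability at least $1-e^{-t}$ over the features,*

$$\mathbf E_{\rm data}\|\Phi(\cdot)\hat\theta-f^*\|_{L^2(\rho)}^2\le\Big(1+\frac{b^2}{\lambda N}\Big)^2\Big(2\mathcal A(\lambda)+\frac{\varsigma^2D}N\Big).$$

Suppose that $f^*\in\mathcal H_K$ and $d_\lambda=O(\lambda^{-\gamma})$ with $0<\gamma\le1$. For fixed $t$ and $\lambda=N^{-1/(1+\gamma)}$, we obtain the rate $N^{-1/(1+\gamma)}$ of Caponnetto and De Vito (2007) with $D=O(N^{\gamma/(1+\gamma)})$. The case $\gamma=1$ always holds and uses $O(\sqrt N)$ features. The law of the features depends on neither $\rho$ nor $\lambda$.

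The proof combines two known ideas: sub-Gaussian sketching (Yang et al., 2017) and the exchangeability argument of Mourtada and Rosasco (2022). Theorem 3 supplies features to which both apply.

## 6. Conclusion

Bounded, exactly unbiased random features exist well beyond abelian groups. Their size is controlled by a packing number per dimension, and hence by the correlation volume and local regularity of the kernel.

Two limitations remain. First, the condition is not necessary. For orthonormal $(e_i)_{i\in\mathbb N}$, the Gram kernel of the vectors $(e_i+e_j)/\sqrt2$, $i<j$, has $\mathcal P_k(1/2)=\infty$. Yet independent signs give it a bounded feature. Second, on infinite input spaces our construction passes through a compactness argument. We leave open whether such features can be evaluated as cheaply as Fourier features.

## Appendix A. Reminder on quoted results

**A.1 Log-concave perturbations of a Gaussian.** Let $u$ have density proportional to $e^{-\|u\|^2/2}h(u)$ on a Euclidean space, with $h\ge0$ log-concave. Then $u$ is a 1-Lipschitz image of a standard Gaussian vector (Caffarelli, 2000). By Gaussian concentration, every $a$-Lipschitz function $F$ satisfies

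$$\mathbf Ee^{F-\mathbf EF}\le e^{a^2/2},\qquad\Pr(F>\mathbf EF+at)\le e^{-t^2/2}\quad(t\ge0).$$

If $h$ is even, then $\mathbf Eu=0$ and $\mathbf Euu^*\preceq I$.

**A.2 The Kunze–Stein phenomenon** (Cowling, 1978). On a connected semisimple Lie group with finite centre, convolution by $F\in L^p$, $1\le p<2$, is bounded on $L^2$, with norm at most $C_{G,p}\|F\|_p$.

**A.3 Spherical functions** (Gangolli and Varadarajan, 1988). On a symmetric space of non-compact type, the kernel $\psi_\omega$ with real $\omega$ is smooth, invariant and positive definite, and equals one on the diagonal. Moreover,

$$|\psi_\omega|\le\psi_0,\qquad\psi_0(x,\cdot)\in L^q\ \text{ for all }q>2,\qquad\Delta\psi_\omega(x,\cdot)=-(\|\omega\|^2+\varrho^2)\psi_\omega(x,\cdot),$$

where $\varrho$ depends only on the space.

**A.4 Sample covariances** (Koltchinskii and Lounici, 2017, sub-Gaussian case). Let $X$ be a centred random element of a separable Hilbert space, with trace-class covariance $\Sigma\preceq I$. Assume that $\mathbf Ee^{\langle X,u\rangle}\le e^{\langle u,\Sigma u\rangle}$ for all $u$. If $t\ge1$ and $D\ge C(\operatorname{Tr}\Sigma+t)$, then the empirical second moment of $D$ independent copies is within $1/2$ of $\Sigma$ in operator norm, with probability at least $1-e^{-t}$.

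## Appendix B. Proofs

### B.1 Construction

#### B.1.1 Proof of Proposition 4

We bound a covariance from above by log-concavity and from below by the Cramér–Rao inequality. This pairing is classical in statistical mechanics (Brascamp et al., 1975).

*Step 1: one conditioning.* Put $s_i(u)=(\|A_iu\|-h_i)/\sigma_i-t_i$, and consider the density

$$p(u)\propto e^{-\|u\|^2/2}\prod_iw(s_i(u)).$$

We claim that its covariance $\Sigma$ satisfies

$$(1-\eta)I\preceq\Sigma\preceq I. \tag{7}$$

The function $w$ is $C^2$, and $V=-\log w$ is convex and non-decreasing. On $(0,1)$, using $s(1-s^3)<0.48$, we have

$$wV'=9s^2(1-s^3)^2\le13,\qquad wV''=(18s+9s^4)(1-s^3)\le13.$$

Each factor $w(s_i(u))$ is even and log-concave, so A.1 gives $\Sigma\preceq I$.

Let $U_i=V\circ s_i$. This function is $C^2$ where it is finite, and its Hessian vanishes on $\{s_i\le0\}$. The Hessian of $y\mapsto V((\|y\|-h_i)/\sigma_i-t_i)$ has radial eigenvalue $V''/\sigma_i^2$ and tangential eigenvalue $V'/(\sigma_i\|y\|)$. On $\{s_i>0\}$ we have $\|A_iu\|\ge\sigma_i$. Therefore, on $\{s_i<1\}$,

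$$w(s_i)\nabla^2U_i\preceq13\,\mathbf 1_{\{s_i>0\}}\,\sigma_i^{-2}A_i^*A_i. \tag{8}$$

Let $\mathbf E_{-i}$ and $\Pr_{-i}$ refer to the density obtained from $p$ by deleting the $i$th factor and renormalizing. Fact A.1 applies to it. Hence $\mathbf E_{-i}\|A_iu\|\le\|A_i\|_{\rm HS}\le h_i$, and

$$\Pr\nolimits_{-i}(s_i>0)\le e^{-t_i^2/2},\qquad\mathbf E_{-i}w(s_i)\ge1-e^{-2}.$$

Since $13/(1-e^{-2})<16$, inequality (8) gives

$$\mathbf E_p\nabla^2U_i=\frac{\mathbf E_{-i}[\mathbf 1_{\{s_i<1\}}w(s_i)\nabla^2U_i]}{\mathbf E_{-i}w(s_i)}\preceq16e^{-t_i^2/2}\sigma_i^{-2}A_i^*A_i.$$

By (3), the potential $U=\|u\|^2/2+\sum_iU_i$ satisfies $\mathbf E_p\nabla^2U\preceq(1+\eta)I$.

The density $p$ is $C^2$. It has Gaussian decay together with its first two derivatives, and these derivatives vanish on $\{p=0\}$. For a unit vector $\theta$, the identities $\int\partial_\theta^2p=0$ and $-\int\langle\theta,u\rangle\partial_\theta p=1$ therefore read

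$$\mathbf E_p(\partial_\theta U)^2=\mathbf E_p\partial_\theta^2U\le1+\eta,\qquad\mathbf E_p[\langle\theta,u\rangle\,\partial_\theta U]=1.$$

The Cauchy–Schwarz inequality gives $\langle\theta,\Sigma\theta\rangle\ge(1+\eta)^{-1}\ge1-\eta$. This proves (7).

*Step 2: exact repair.* Suppose that $0\preceq R_r\preceq\eta^rI$, which holds for $r=0$. Then $Q_r=\eta^{-r/2}R_r^{1/2}$ is a contraction. The maps $A_iQ_r$ thus satisfy the hypotheses with the same $h_i,\sigma_i,t_i$, and Step 1 applies to $p_r$. It gives $0\preceq R_{r+1}\preceq\eta R_r$, which continues the induction.

The independent centred vectors $R_r^{1/2}u_r$ have covariances $R_r-R_{r+1}$. Their sum $\xi$ converges almost surely and in $L^2$, and has covariance $R_0=I$. By A.1 and Fatou's lemma,

$$\mathbf Ee^{\langle\theta,\xi\rangle}\le\exp\Big(\frac12\sum_r\eta^r\|\theta\|^2\Big)\le e^{\|\theta\|^2}.$$

Finally, $\|A_iR_r^{1/2}u_r\|\le\eta^{r/2}(h_i+\sigma_i(t_i+1))$ on the support of $p_r$. Summing over $r$ completes the proof. ∎

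#### B.1.2 Proof of Lemma 5

Replacing $\mathcal Y$ by the span of the ranges of the $T_s$, we may assume it finite-dimensional. View $T=(T_s)$ as an operator $H\to\mathcal Y^S$. We must show that $T$ lies in the sum of the compact convex sets

$$\{Q:\max_s\|Q_s\|_{\rm HS}\le\epsilon\}\qquad\text{and}\qquad\{W:\|W\|\le\sqrt M\}.$$

The dual of the operator norm is the trace norm. Comparing support functions, it suffices to prove that every $Z=(Z_s)$ satisfies

$$\sum_s\langle Z_s,T_s\rangle_{\rm HS}\le\epsilon\sum_s\|Z_s\|_{\rm HS}+\sqrt M\operatorname{Tr}B,\qquad B=\Big(\sum_sZ_s^*Z_s\Big)^{1/2}. \tag{9}$$

Let $\tau_s$ be the largest positive eigenvalue $\tau$ of $B$ with $\|T_s\mathbf 1_{B\ge\tau}\|_{\rm HS}\ge\epsilon$, and let $\tau_s=0$ if there is none. Then $\|T_s\mathbf 1_{B>\tau_s}\|_{\rm HS}\le\epsilon$. For $\tau>0$, the hypothesis gives

$$\#\{s:\tau_s\ge\tau\}\le M\operatorname{rank}\mathbf 1_{B\ge\tau}.$$

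Integrating over $\tau$, we obtain $\sum_s\tau_s\le M\operatorname{Tr}B$.

Each $Z_s$ vanishes on $\ker B$. Splitting the spectrum of $B$ at $\tau_s$, and writing $B^{-1/2}$ for the pseudo-inverse, we get

$$\langle Z_s,T_s\rangle_{\rm HS}\le\epsilon\|Z_s\|_{\rm HS}+\|Z_s\mathbf 1_{B\le\tau_s}\|_{\rm HS}\le\epsilon\|Z_s\|_{\rm HS}+\sqrt{\tau_s}\,\|Z_sB^{-1/2}\|_{\rm HS}.$$

Since $\sum_s\|Z_sB^{-1/2}\|_{\rm HS}^2=\operatorname{Tr}B$, the Cauchy–Schwarz inequality yields (9). ∎

#### B.1.3 Passage to the limit

**Lemma 13.** *Fix $b$. Suppose that for every finite $F\subset\mathcal X$, every finite-dimensional $H\subset\mathcal H_K$ and every $\delta>0$, there are maps $W_x:H\to\mathcal Y$ and an admissible $\xi$ in $H$ such that, for all $x\in F$,*

$$\|W_x-T_x|_H\|_{\rm HS}\le\delta,\qquad\|W_x\xi\|\le b\ \text{ almost surely}.$$

*Then $K$ has a sub-Gaussian random feature bounded by $b$.*

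**Proof.** The space of Hilbert–Schmidt operators $\mathcal H_K\to\mathcal Y$ is separable, so $\mathcal X$ has a $d_K$-dense sequence $(x_i)$. Apply the hypothesis with $F_n=\{x_1,\dots,x_n\}$, $\delta=1/n$, and increasing subspaces $H_n$ with dense union. Set $\varphi_n(x_i)=W_{x_i}\xi$ for $i\le n$, and zero otherwise. These processes are bounded by $b$ and sub-Gaussian, and their covariances converge to $K(x_i,x_j)$.

Give the closed ball $\mathbb B\subset\mathcal Y$ of radius $b$ its weak topology. Then $\mathbb B^{\mathbb N}$ is compact and metrizable, so a subsequence of the laws converges. For each finite sum $Z$ as in Definition 1, both $Z^2$ and $e^Z$ are continuous on $\mathbb B^{\mathbb N}$. The limit $\varphi$ is therefore a sub-Gaussian feature on $\{x_i\}$, bounded by $b$. In particular,

$$\mathbf E\|\varphi(x_i)-\varphi(x_j)\|^2=d_K(x_i,x_j)^2.$$

For general $x$, let $x^{(l)}$ be the first $x_i$ within distance $2^{-l}$ of $x$. This choice is measurable in $x$. Define $\varphi(x)=\lim_l\varphi(x^{(l)})$ when the norm limit exists, and zero otherwise. This process is jointly measurable and bounded by $b$. For each $x$, the increments have summable expected norms, so the limit exists almost surely. The covariance identity and the sub-Gaussian inequality extend by bounded convergence. ∎

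#### B.1.4 Proof of Theorem 3

Fix $F$, $H$ and an integer $n$, and restrict all the $T_x$ to $H$. For $j\ge1$ put

$$\epsilon_j=2^{-j},\qquad M_j=2+\mathcal P_K(\epsilon_j).$$

The numbers $M_j$ are finite and non-decreasing. For $j\le n$, let $S_j$ be a maximal $\epsilon_j$-separated subset of $F$. Definition 2 and Lemma 5 provide maps $W_{j,s}$, $s\in S_j$, with

$$\|W_{j,s}-T_s\|_{\rm HS}\le\epsilon_j,\qquad\sum_{s\in S_j}W_{j,s}^*W_{j,s}\preceq M_jI.$$

For $j\ge2$, give each $s\in S_j$ a parent $\pi_j(s)\in S_{j-1}$ within distance $\epsilon_{j-1}$. A parent may have very many children, so we link them through their average. If $s'\in S_{j-1}$ has children, let $\overline W_{j,s'}$ be the mean of $W_{j,s}$ over them.

The *links of level 1* are the maps $W_{1,s}$. For $j\ge2$, the *links of level $j$* form two families:

$$W_{j,s}-\overline W_{j,\pi_j(s)}\quad(s\in S_j),\qquad\qquad\overline W_{j,s'}-W_{j-1,s'}\quad(s'\in\pi_j(S_j)).$$

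For each child $s$ of $s'$, the map $W_{j,s}$ is within $3\epsilon_j$ of $T_{s'}$, and hence so is $\overline W_{j,s'}$. Every link of level $j$, including $j=1$, therefore has Hilbert–Schmidt norm at most $6\epsilon_j$.

Subtracting a mean decreases a sum of squares, so the first family has $\sum A^*A\preceq M_jI$. Convexity gives $\sum_{s'}\overline W_{j,s'}^*\overline W_{j,s'}\preceq M_jI$, so the second family has $\sum A^*A\preceq(2M_j+2M_{j-1})I$. Thus

$$\sum_{A\text{ of level }j}A^*A\preceq5M_jI.$$

Apply Proposition 4 to all the links, with $\eta=1/4$. At level $j$, take

$$h=\sigma=6\epsilon_j,\qquad t_j=\sqrt{2\log(9\cdot8^jM_j)}.$$

Condition (3) holds because

$$16\sum_{j\ge1}\frac1{9\cdot8^jM_j}\cdot\frac{5M_j}{36\cdot4^{-j}}=\frac{80}{324}<\frac14.$$

By telescoping along its ancestors, each $W_{n,s}$ is a sum of at most two links of each level. The resulting admissible vector therefore satisfies

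$$\|W_{n,s}\xi\|\le24\sum_{j\ge1}\epsilon_j(t_j+2)\le C+C\sum_{j\ge1}\epsilon_j\sqrt{\log M_j}\le C\,J(K).$$

The last step uses the monotonicity of $\mathcal P_K$ and the bound $J(K)\ge\sqrt{\log2}$. Every $T_x$ with $x\in F$ is within $2\epsilon_n$ of some $W_{n,s}$. As $n$ is arbitrary, Lemma 13 completes the proof. ∎

### B.2 Sufficient conditions

#### B.2.1 Proof of Proposition 6

Let $U\subset\{\ell_E\ge\epsilon\}$ have finite positive measure, and put $Q=\int_UT_x^*T_x\,d\nu(x)$. Then

$$\|Q\|_{\rm HS}^2=\iint_{U\times U}\|K(x,z)\|_{\rm HS}^2\,d\nu\,d\nu\le M(K)\nu(U).$$

Consequently,

$$\epsilon^2\nu(U)\le\operatorname{Tr}(P_EQ)\le\sqrt{M(K)\nu(U)\dim E}.$$

This proves (5), by $\sigma$-finiteness.

Now let $S$ be $\epsilon$-separated, with $\ell_E\ge\epsilon$ on $S$. The open balls of radius $\epsilon/2$ around its points are disjoint. Since $\ell_E$ is 1-Lipschitz, they lie in $\{\ell_E\ge\epsilon/2\}$. By (5),

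$$\mathcal P_K(\epsilon)\le\frac{16M(K)}{\epsilon^4v(\epsilon/2)}.$$

The function $\sqrt{\log(16\epsilon^{-4})}$ is integrable on $(0,1)$, so (6) follows after a change of variable. ∎

#### B.2.2 Proof of Corollary 7

Take $\nu$ to be the left Haar measure. By invariance, all $d_K$-balls of a given radius have the same measure. If $G$ is discrete, then $v(\epsilon)\ge\nu\{e\}$. If $G$ is a Lie group and $K$ is Hölder, then $v(\epsilon)$ is bounded below on $(0,1]$ by a positive multiple of a power of $\epsilon$. The integral condition holds in both situations.

By Proposition 6 and Theorem 3, it remains to show that $M(K)<\infty$. In the first case this follows from (4). In the second, $F=\|K_e\|_{\rm HS}^2$ belongs to $L^{q/2}$ with $1\le q/2<2$, and A.2 gives

$$\iint_{U\times U}F(x^{-1}z)\,dx\,dz=\langle\mathbf 1_U*F,\mathbf 1_U\rangle\le C_{G,q}\|F\|_{q/2}\,\nu(U).\qquad∎$$

#### B.2.3 Proof of Corollary 8

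Fix $\omega$ and put $a^2=\|\omega\|^2+\varrho^2$. The function $\operatorname{Re}\psi_\omega(x,\cdot)$ has a maximum at $x$. By A.3, its Hessian there is negative semidefinite with trace $-a^2$. The metric $d_\omega$ of this kernel thus satisfies

$$d_\omega(x,z)\le(a+o(1))\operatorname{dist}(x,z)\qquad\text{as }\operatorname{dist}(x,z)\to0,$$

uniformly in $x$ by invariance. Subdividing a geodesic gives $d_\omega\le a\operatorname{dist}$ everywhere.

Split $\mu$ over the shells $2^l\le1+\|\omega\|<2^{l+1}$, $l\ge0$. This gives $k=\sum_lc_lk_l$, where $c_l$ is the mass of the shell and $k_l(x,x)=1$. Let $\nu$ be the Riemannian volume. Since $|k_l|\le\psi_0\in L^3$, lifting to the group and applying A.2 gives $M(k_l)\le C_{\mathcal X}$.

Squared metrics average under mixtures, so $d_{k_l}\le C_{\mathcal X}2^l\operatorname{dist}$. Hence $v(\epsilon)\ge c_{\mathcal X}(2^{-l}\epsilon)^{\dim\mathcal X}$ for $\epsilon\le1$. By Proposition 6 and Theorem 3, $k_l$ has a feature $\varphi_l$ bounded by $b_l=C_{\mathcal X}\sqrt{1+l}$.

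Put $B=\sum_lc_lb_l^2$. This is at most a constant times the logarithmic moment, which we may assume finite. Choose $l$ with probability $c_lb_l^2/B$, and return $\sqrt B\,\varphi_l/b_l$. This is a feature of $k$ bounded by $\sqrt B$. ∎

### B.3 Optimality

#### B.3.1 Proof of Lemma 9

The map $V:u\mapsto(\langle v_x,u\rangle)_x$ is injective. A feature $\varphi$ has second moment $VV^*$, so it lies almost surely in the range of $V$. Write $\varphi=V\xi$. Injectivity gives $\mathbf E\xi\xi^*=I_n$, and therefore

$$\mathbf E\max_x\varphi(x)^2\ge r^2\,\mathbf E\|\xi\|^2=r^2n.\qquad∎$$

#### B.3.2 Proof of Theorem 10

*Item 1.* Fix $F$, $H$ and $n$ as in B.1.4. Set

$$\delta=\frac\sigma{2\sqrt{\log M}},\qquad\epsilon_j=\delta2^{-j},\qquad t_j=\sqrt{2\log(32M\epsilon_j^{-8})}\qquad(j\ge0).$$

By (5) and Lemma 5, there are maps $W_{j,x}$, $x\in F$, with

$$\|W_{j,x}-T_x|_H\|_{\rm HS}\le\epsilon_j,\qquad\sum_xW_{j,x}^*W_{j,x}\preceq M\epsilon_j^{-4}I.$$

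We apply Proposition 4 with $\eta=\delta^2$ and threshold $t_j$ at level $j$, to the following links.

- At level 0, the links are the $W_{0,x}$. Their Hilbert–Schmidt norms are at most $1+\delta$, and their operator norms at most $\sigma+\delta$.
- At level $1\le j\le n$, the links are $W_{j,x}-W_{j-1,x}$. Both norms are at most $3\epsilon_j$, and $\sum A^*A\preceq4M\epsilon_j^{-4}I$.

Level $j$ contributes at most $16e^{-t_j^2/2}M\epsilon_j^{-6}I=(\epsilon_j^2/2)I$ to the left side of (3). The total is at most $\delta^2I$, as required.

Since $t_j\le t_0+4\sqrt j$ and $\delta\le1/2$, we obtain

$$\begin{aligned}\|W_{n,x}\xi\|&\le\frac{1+\delta+(\sigma+\delta)(t_0+1)+\sum_{j\ge1}3\epsilon_j(t_j+2)}{1-\delta}\\&\le1+\sigma(t_0+1)+C\delta t_0.\end{aligned}$$

Now

$$t_0^2=2\log M+8\log\log M+16\log(2/\sigma)+2\log32.$$

It follows that $t_0\le\sqrt{2\log M}+C\sqrt{\log(2/\sigma)}$ and $\delta t_0\le C\sigma\sqrt{\log(2/\sigma)}$. Lemma 13 gives the result.

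*Item 2.* We use a random polytope, in the manner of Gluskin (1989). By enlarging $C$, we may assume that $m=\lfloor M/4\rfloor$ is large. Put $p=(\log m)^2/m$, and define $t$ by $\Pr(|g|\ge t+1)=p$ for a standard normal variable $g$. The estimate $\Pr(|g|\ge s)\ge ce^{-(s+1)^2/2}$ gives $t\ge\sqrt{2\log m}-C>0$.

Let $N=mn$, and let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$. Fix a $(\sqrt p/3)$-net of the unit sphere with at most $(9/\sqrt p)^n$ points. As $n\to\infty$ with $m$ fixed, the following hold with probability tending to one.

- (a) $\sum_ig_ig_i^*\preceq4NI$.
- (b) $\max_i\|g_i\|\le(1+1/m)\sqrt n$ and $\max_{i\ne j}|\langle g_i,g_j\rangle|\le e^{-m}n$.
- (c) For each $\theta$ in the net, at least $Np/2$ indices satisfy $|\langle g_i,\theta\rangle|\ge t+1$.

Properties (a) and (b) are standard Gaussian estimates. For (c), Chernoff's bound gives a failure probability of at most $(9/\sqrt p)^ne^{-n(\log m)^2/8}$, which tends to zero because $m$ is large.

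Fix such a realization. Let $u$ be a unit vector and $\theta$ its nearest net point. By (a), at most $4Np/9<Np/2$ indices satisfy $|\langle g_i,u-\theta\rangle|>1$. With (c), this gives $\max_i|\langle g_i,u\rangle|\ge t$.

Set $v_i=g_i/((1+1/m)\sqrt n)$ and $k(i,j)=\langle v_i,v_j\rangle$. By (a) and (b), $k(i,i)\le1$ and $\sum_jk(i,j)^2\le4m\le M$. Lemma 9 yields

$$b(k)\ge\frac t{1+1/m}\ge\sqrt{2\log M}-C.$$

*Item 3.* By (b), the kernel just constructed satisfies

$$\sum_j|k(i,j)|^q\le1+4me^{-(q-2)m}.$$

For each $q>2$, this is bounded in $m$. Take the block-diagonal sum of these kernels over all large $m$. A bounded feature would restrict to a feature of every block, contradicting the lower bounds above. ∎

#### B.3.3 Proof of Proposition 11

*Item 1.* We use an orbit that appears in Green (2020). Let $G_n$ be the group of signed permutation matrices of size $n$. Put

$$\mathsf h_n=\sum_{j\le n}\frac1j,\qquad v_j=(j\,\mathsf h_n)^{-1/2},\qquad k_n(x,z)=\langle xv,zv\rangle.$$

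This kernel is shift-invariant and has unit diagonal.

Given $u\in\mathbb R^n$, let $u_1^\downarrow\ge\dots\ge u_n^\downarrow$ be the ordered absolute values of its coordinates, and put $a=\sum_ju_j^\downarrow/\sqrt j$. Monotonicity gives $\sqrt j\,u_j^\downarrow\le a$, so $\|u\|^2\le a^2$. Hence

$$\max_{x\in G_n}\langle xv,u\rangle=a/\sqrt{\mathsf h_n}\ge\|u\|/\sqrt{\mathsf h_n}.$$

Lemma 9 gives $b(k_n)^2\ge n/\mathsf h_n$. Since $M(k_n)\le|G_n|\le(2n)^n$, the choice $M=(2n)^n$ proves the claim.

*Item 2.* On the compact group $G=\prod_{l\ge1}G_{8^l}$, define the continuous shift-invariant kernel

$$k(x,z)=\sum_{l\ge1}2^{-l}k_{8^l}(x_l,z_l).$$

Suppose that $\varphi$ is a feature of $k$ bounded by $b$. On the subgroup $G_{8^l}$, the kernel equals $2^{-l}k_{8^l}$ plus a constant. Thus $x\mapsto(\varphi(x)-\varphi(-x))/2$, with the sign taken in this subgroup, is a feature of $2^{-l}k_{8^l}$ bounded by $b$.

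This gives $b^2\ge4^l/\mathsf h_{8^l}$ for every $l$, which is impossible. The argument uses only the countable subgroup $\bigoplus_lG_{8^l}$. ∎

### B.4 Learning

#### B.4.1 Proof of Corollary 12

The feature $\varphi$ is a random element of $L^2(\rho;\mathcal Y)$ with second moment $L$. By Fubini's theorem, each $\langle\varphi,g\rangle_{L^2(\rho)}$ lies in the closed linear span of the variables $\langle\varphi(x),y\rangle$. The sub-Gaussian inequality extends to this span by Fatou's lemma, and it forces mean zero.

Apply A.4 to $(L+\lambda)^{-1/2}\varphi$, whose covariance has trace $d_\lambda$. With probability at least $1-e^{-t}$, the operator $\tilde L=D^{-1}\sum_j\varphi_j\otimes\varphi_j$ satisfies $\tilde L+\lambda\succeq(L+\lambda)/2$. On this event,

$$\begin{aligned}\min_\theta\big\{\|f^*-\Phi(\cdot)\theta\|_{L^2(\rho)}^2+\lambda\|\theta\|^2\big\}&=\lambda\langle f^*,(\tilde L+\lambda)^{-1}f^*\rangle\\&\le2\lambda\langle f^*,(L+\lambda)^{-1}f^*\rangle=2\mathcal A(\lambda).\end{aligned} \tag{10}$$

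Fix such features. Draw a further point $x_{N+1}\sim\rho$, and write $\Phi_i=\Phi(x_i)$ and $f_i=f^*(x_i)$. Let $\theta^+$ minimize

$$\sum_{i\le N}\|y_i-\Phi_i\theta\|^2+\|f_{N+1}-\Phi_{N+1}\theta\|^2+N\lambda\|\theta\|^2.$$

With $Q=\sum_{i\le N}\Phi_i^*\Phi_i+N\lambda I$, the normal equations give

$$\Phi_{N+1}\hat\theta-f_{N+1}=(I+\Phi_{N+1}Q^{-1}\Phi_{N+1}^*)(\Phi_{N+1}\theta^+-f_{N+1}).$$

Since $\|\Phi(x)\|\le b$, the first factor on the right has norm at most $1+b^2/(\lambda N)$.

Let $\mathbf S$ be the operator on $\mathcal Y^{N+1}$ that maps labels to fitted values in the enlarged problem. It satisfies $0\preceq\mathbf S\preceq I$ and has rank at most $D$. Put $\mathbf f=(f_i)_{i\le N+1}$. Averaging over the noise, and then using the exchangeability of the inputs, we get

$$\mathbf E\|\Phi_{N+1}\theta^+-f_{N+1}\|^2\le\frac{\mathbf E\|(I-\mathbf S)\mathbf f\|^2+\varsigma^2\,\mathbf E\|\mathbf S\|_{\rm HS}^2}{N+1}.$$

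Here $\|\mathbf S\|_{\rm HS}^2\le D$, and

$$\|(I-\mathbf S)\mathbf f\|^2\le\min_\theta\Big\{\sum_{i\le N+1}\|f_i-\Phi_i\theta\|^2+N\lambda\|\theta\|^2\Big\}.$$

By (10), the expectation of this minimum is at most $2(N+1)\mathcal A(\lambda)$. The claimed bound follows. ∎
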